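# Agreement and sign reversal in the least squares and hinge fused lasso

Claude

*Autonomous unpublished manuscript*

**Summary.** The fused lasso can be fitted to two-class data by least squares or by the hinge loss. We ask how far the signs of the two fits agree. We take $N$ cases, $p$ independent Gaussian features, labels independent of the features, no intercept and the limit of vanishing regularization. The ratio of the two penalties is fixed and avoids a discrete set of values, and $N\ll p\ll N^3/\sqrt{\log N}$. We prove that the proportion of the features selected by one fit that the other discards is asymptotic to $C(N/p)^{1/6}\{\log(p/N)\}^{-5/12}$, with an explicit constant $C\approx0.62$ that does not depend on the amount of fusion. Features with opposite signs disappear at a sharp threshold, with $p$ of order $N(\log N)^3/(\log\log N)^{17/2}$. Fusion multiplies this threshold by an explicit factor that grows like the cube of the penalty ratio. The lasso is included as a special case.

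*Keywords*: Basis pursuit; Fused lasso; Gaussian comparison; Hinge loss; Support vector classifier; Variable selection

## 1. Introduction

Suppose that $N$ cases carry labels $y_i=\pm1$ and $p\gg N$ ordered features. The fused lasso of Tibshirani *et al.* (2005) fits a linear classifier while penalizing the coefficients and the differences between neighbouring coefficients. It comes with two losses, squared error and hinge. In their Table 6, those authors compared the signs that the two losses gave on a leukaemia data set with $N=38$ and $p=1000$. Their counts appear on the left of our Table 1.

Two things stand out. The four *side* cells, where just one fit is 0, are large: the hinge fit discards 88 of the 135 genes chosen by least squares. The two *corner* cells, where the signs are opposite, are empty. Both fits have 38 degrees of freedom, so both are saturated.

**Table 1.** Signs under least squares (rows) and under the hinge loss (columns)

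| Leukaemia data | − | 0 | + | Theorem 1 | − | 0 | + |
|---|---|---|---|---|---|---|---|
| − | 12 | 28 | 0 | − | $mN/2$ | $mn$ | $o(n)$ |
| 0 | 17 | 822 | 26 | 0 | $mn$ | $p$ | $mn$ |
| + | 0 | 60 | 35 | + | $o(n)$ | $mn$ | $mN/2$ |

What should this table look like when the loss is the only difference between two saturated fits? The question matters whenever the selected features are read as a finding. We answer it for independent Gaussian features and uninformative labels, under the assumptions of Section 2.

The answer is shown, to leading order, on the right of Table 1. Here $\rho$ is the ratio of the fusion penalty to the lasso penalty, $m$ is the positive integer that minimizes $(m+2\rho)^2/m$, and

$$n=\left(\tfrac32\right)^{1/3}e^{-1/4}\,N\left(\frac Np\right)^{1/6}\{4\pi\log(p/N)\}^{-5/12}.\tag{1}$$

Thus the side cells shrink very slowly as $p$ grows. The corners, in contrast, become empty as soon as $p/N$ passes a polylogarithmic threshold, which we find exactly. Fusion multiplies that threshold by $(m+2\rho)^6/m^3$.

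Section 2 defines the fits and describes earlier work, and Section 3 collects some geometry. Section 4 reduces the least squares problem to signal approximation, which Section 5 relates to soft thresholding. Section 6 locates the hinge fit relative to the least squares fit. The side cells are counted in Section 7 and the corners in Section 8.

## 2. The two fits

Write

$$\|b\|=\sum_{j=1}^p|b_j|+\rho\sum_{j=2}^p|b_j-b_{j-1}|.$$

Let $X$ be the $N\times p$ feature matrix with its $i$th row multiplied by $y_i$, and let $x_j$ be its columns. We add $\lambda\|b\|$ to either loss, with no intercept, and let $\lambda\downarrow0$. The least squares and hinge fits tend respectively to

$$\beta=\arg\min\{\|b\|:Xb=\mathbf 1\},\qquad \beta'=\arg\min\{\|b\|:Xb\geqslant\mathbf 1\}.\tag{2}$$

We make three assumptions throughout.

(a) The features are independent $N(0,1)$ variables, independent of the labels. Hence $X$ is a standard Gaussian matrix.

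(b) The ratio $\rho\geqslant0$ is fixed, and $4\rho^2\neq k(k+1)$ for every integer $k\geqslant1$. This says that $m$ is unique. We put $\Lambda=(m+2\rho)^2/m$.

(c) $N\to\infty$, $p/N\to\infty$ and $p=o(N^3/\sqrt{\log N})$.

Earlier comparisons of the two losses ask when the fits are identical. For the Euclidean norm see Muthukumar *et al.* (2021) and Hsu *et al.* (2021). Ardeshir *et al.* (2021) placed that transition at $p=2N\log N$ and conjectured that the $L_1$-norm needs a much larger $p$. Our concern is the size and kind of the disagreement when the fits differ.

For $\rho=0$ each fit has been studied separately: see Wang *et al.* (2022) and Kur and Pathak (2026) for $\beta$, and Liang and Sur (2022) for $\beta'$. Such results do not determine a cross-classification. Celentano and Montanari (2021) described two penalized regressions jointly, for $p$ proportional to $N$, by conditioning on one fit and applying Gordon's inequality to the other. We borrow that strategy. We need a finer form of it, because our two fits may differ in only about $N^{2/3}$ places.

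We use the constants

$$\tau=\{2\log(p/N)\}^{1/2},\qquad \sigma^6=144\sqrt{2\pi}\,e^{-3/2}\tau^{-11}N/p,\qquad K_s=\frac{2N\tau s^3}{3\sqrt{2\pi}},\qquad K=K_\sigma.\tag{3}$$

Then $n=N\tau\sigma/\sqrt{8\pi}$. Also $\sigma\geqslant N^{-1/3-o(1)}$, and $\sigma\tau^k\to0$ for every $k$.

The symbol $|\cdot|$ denotes Euclidean length or cardinality, and $a_\pm=\max(\pm a,0)$. Coordinates are called *sites*. Positive constants $c$ and $C$ may depend on $\rho$. An event has *high probability* if its probability tends to 1. It is *negligible* if its probability is $O(N^{-A})$ for every $A$.

## 3. Blocks and dual solutions

A *block* of $b$ is a maximal run of equal non-zero coordinates. The *pattern* of $b$ records the signs of its coordinates and of their successive differences. When $\rho=0$ we ignore the differences, and each non-zero site is a block.

The vectors with a given pattern form a relatively open cone $\mathcal C$. Its span $L$ is generated by the indicators of the blocks, and $\|b\|=\langle\gamma,b\rangle$ on $\mathcal C$ for some $\gamma\in L$.

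Decomposing a vector into its level sets shows that the dual of the least squares problem is

$$\text{maximize }\langle\mathbf 1,\alpha\rangle\quad\text{subject to }|\langle X1_I,\alpha\rangle|\leqslant\|1_I\|\text{ for all intervals }I.\tag{4}$$

The hinge dual adds the constraint $\alpha\geqslant0$. Call the solutions $\alpha$ and $\alpha'$. The optimal values are $\|\beta\|$ and $\|\beta'\|$. We put $t=1/|\alpha|$, $\xi=X^{\mathrm T}\alpha$ and $\xi'=X^{\mathrm T}\alpha'$. Then

$$\xi_j=u_j+\rho(w_j-w_{j+1}),\tag{5}$$

where $u_j$ and $w_j$ are subgradients of the absolute value at $\beta_j$ and $\beta_j-\beta_{j-1}$, and $w_1=w_{p+1}=0$. The same holds for $\xi'$ and $\beta'$.

*Lemma 1.* Almost surely the primal and dual solutions are unique, $\beta$ has $N$ blocks and $\beta'$ has at most $N$. Restricting either problem (2) to a subspace that contains the span $L$ of its solution leaves its dual solution unchanged.

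*Proof.* Take a solution, and let $A$ be the restriction of $X$ to $L$ and to the tight rows. Feasibility puts $\mathbf 1$ in the range of $A$. Optimality puts $\gamma\neq0$ in the range of $A^{\mathrm T}$. There are finitely many choices of pattern and rows, so almost surely $A$ is square and invertible. The solution set is therefore finite and, being convex, is a point. Any multiplier, for the full or the restricted problem, is supported on the tight rows and solves $A^{\mathrm T}\alpha=\gamma$. $\square$

We next describe how to delete a block, for either loss. Fix an interval $I=[j,k]$ and signs for $w_j$ and $w_{k+1}$, keeping $w_1=w_{p+1}=0$. Require the coordinates of $X^{\mathrm T}\tilde\alpha$ outside $I$ to have the form (5), with these two values and with all other $u$s and $w$s in $[-1,1]$. In the hinge case require also $\tilde\alpha\geqslant0$. Let $\tilde\alpha_I$ maximize $\langle\mathbf 1,\tilde\alpha\rangle$ under these conditions, and set it to 0 if there is no maximizer. It does not depend on the columns in $I$.

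Suppose that $I$ is a positive block of $\beta$, that $|I|\leqslant N$ and that the two signs are the true ones. Then the feasible set is bounded and contains $\alpha$, so

$$\langle\tilde\alpha_I,X\beta\rangle\geqslant\langle\tilde\alpha_I,\mathbf 1\rangle\geqslant\langle\alpha,\mathbf 1\rangle=\langle\alpha,X\beta\rangle.$$

By equation (5), the sites outside $I$ contribute no more to the left-hand side than to the right-hand side. Hence

$$\langle X1_I,\tilde\alpha_I\rangle\geqslant\langle X1_I,\alpha\rangle\geqslant|I|-2\rho.\tag{6}$$

The same argument applies to $\beta'$ and, with signs reversed, to negative blocks.

*Lemma 2.* There is an event $\Omega_0$ of high probability on which $c\tau\leqslant t\leqslant N$, and such that, for $|I|>4\rho$,

$$\Pr(\Omega_0,\ I\text{ is a block of }\beta\text{ or }\beta')\leqslant C\exp(-c\tau^2|I|).$$

In particular, for some constant $\ell_0$, the blocks longer than $\ell_0$ cover $o_P(n)$ sites.

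*Proof.* The empirical measure of $k$ independent points deviates from their law, uniformly over half-spaces of $\mathbb R^N$, by $O(\sqrt{N/k})$ in expectation (Vershynin, 2018, section 8.3). So with high probability every half-space of Gaussian measure $(N/p)^{1/3}$ contains a column from the first third of $X$ and one from the last third. Let $\Omega_0$ also require $|X1_I|\leqslant2\sqrt{N|I|}$ for all $I$.

On $\Omega_0$, a vector whose inner products with either third are bounded by $1+2\rho$ has length at most $C/\tau$. This applies to $\alpha$ and $\alpha'$. Since $\max_j|\xi_j|\geqslant1$, we also have $t\leqslant2\sqrt N$.

The second inequality in (6), which holds for blocks of any length, now forces $|I|\leqslant N$. So a block misses one of the two thirds, and $|\tilde\alpha_I|\leqslant C/\tau$. As $X1_I$ is independent of $\tilde\alpha_I$, inequality (6) gives the probability bound. For large $\ell_0$, the expected number of sites in longer blocks, on $\Omega_0$, is $O(pe^{-\tau^2})=o(n)$. $\square$

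## 4. Reduction to signal approximation

Let $\pi(z)=\arg\min_b\{\frac12|z-b|^2+t\|b\|\}$ be the fused lasso signal approximator (Friedman *et al.*, 2007). Let $\theta$ be the angle between $\alpha$ and $\mathbf 1$. We rescale the least squares solution by putting

$$M=X/\sqrt N,\quad a=t\sqrt N\alpha,\quad g=M^{\mathrm T}a=t\xi,\quad \omega=\beta/|\beta|,\quad \eta=\sqrt N\sin\theta\;\omega,\quad z=g+\eta.$$

Then $\eta=\pi(z)$. Also $a=\cos\theta\,\mathbf 1+\sin\theta\,U$, where $U$ lies on the sphere of radius $\sqrt N$ in $\mathbf 1^\perp$. By rotation invariance, $U$ is uniform given $\theta$.

We compare this with a *surrogate model* $\Pr_t$, in which $t$ is fixed and $z$ is standard Gaussian. In that model put $\eta=\pi(z)$ and $g=z-\eta$. Let $\Omega$ be the event that $\eta$ has $N$ blocks and $|\eta|<\sqrt N$. On $\Omega$ define $\theta$, $\omega$ and $a$ by the relations above, with an independent uniform $U$, and put

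$$M=\frac{ag^{\mathrm T}}N+\frac{\langle g,\omega\rangle\tan\theta}{\sqrt N}f\omega^{\mathrm T}+\frac{P_a^\perp GP_\eta^\perp}{\sqrt N}.\tag{7}$$

Here $G$ is an independent standard Gaussian matrix, $P_a^\perp$ projects onto $a^\perp$, and $f$ is the unit vector along $P_a^\perp\mathbf 1$.

*Lemma 3.* For $t_0\geqslant1$ and every event $\mathcal E$ concerning $(M,t,z,a)$,

$$\Pr(\mathcal E,\ t_0\leqslant t\leqslant N)\leqslant N^C\sup_{t_0\leqslant t\leqslant N}{\Pr}_t(\mathcal E\cap\Omega)^{1/2}.$$

The proof sums over optimal bases, as in the average case analysis of linear programs (Borgwardt, 1987). Changing variables through the optimality conditions is also used in selective inference (Tian Harris *et al.*, 2016).

*Proof.* Temporarily replace the right-hand side $\mathbf 1$ by an independent standard Gaussian vector $y$. Fix a cone $\mathcal C$ of dimension $N$ and let $L_0=L\cap\gamma^\perp$. Let $u$ be the unit normal to $XL_0$ with $\langle u,X\gamma\rangle>0$. Write $\varphi_k$ for the standard Gaussian density in $k$ dimensions.

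The vector $g=X^{\mathrm T}u=t\gamma+g^\perp$, with $g^\perp\in L^\perp$, has density $2\varphi_{p-N+1}$ on a half-space of $L_0^\perp$. Let $Y$ be $P_u^\perp X$ written in a uniformly random orthonormal frame of $u^\perp$, and let $Y_0$ be its restriction to $L_0$. Then $Y$ is independent of $g$. Comparing Wishart densities with $N$ and $N-1$ degrees of freedom shows that $Y$ has density

$$|\det Y_0|\sqrt\pi\big/\{2^{(N-1)/2}\Gamma(N/2)\}$$

relative to a standard Gaussian matrix.

Given $X$, the solution $b\in L$ of $Xb=y$ has density $t|\gamma||\det Y_0|\varphi_N(Xb)$. Let $\omega=b/|b|$, $H_1=\langle g,\omega\rangle$ and $H_2=|Y\omega|$. Integrating out $|b|$ gives the density

$$\varphi_p(g)\,t|\gamma|^2(\det Y_0)^2(H_1^2+H_2^2)^{-N/2}\tag{8}$$

relative to $dt\,dg^\perp d\omega$ and the Gaussian law of $Y$. The cone is optimal exactly when $\omega\in\mathcal C$ and $g/t$ is a subgradient of the norm on $\mathcal C$. In that case $\tan\theta=H_2/H_1$.

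Under the Gaussian law, $H_2$ has the $\chi_{N-1}$ distribution and is independent of $YP_\omega^\perp$. Change variables from $H_2$ to $r=\sqrt N\sin\theta$, and put $z=g+r\omega$. We have $dz=r^{N-1}dg^\perp dr\,d\omega$ and

$$\varphi_p(g)\exp(-\tfrac12H_2^2)=\varphi_p(z)\exp\{\tfrac12N-\tfrac12(H_2-\sqrt N\cos\theta)^2\}.$$

So, relative to $dt$, the Gaussian law of $z$ and the law of the rest of $Y$, the density (8) becomes

$$\mathcal L=c_N\frac{t|\gamma|^2D}{H_1\sin\theta\cos\theta}\exp\{-\tfrac12(H_2-\sqrt N\cos\theta)^2\},\qquad D=\frac{(\det Y_0)^2}{(N-1)!}.$$

Here $c_N=(N-1)!\,(e/N)^{N/2}/[2^{(N-3)/2}\Gamma\{(N-1)/2\}]=O(\sqrt N)$. As $\mathcal C$ varies, the ranges of $z$ partition $\Omega$.

Now condition on $y$ pointing along $\mathbf 1$. By rotation invariance this leaves the density unchanged, and it makes the frame uniform subject to $X\omega$ pointing along $\mathbf 1$. That gives representation (7). By the Cauchy–Schwarz inequality, it remains to show that $E_t(\mathcal L^2;\Omega)\leqslant N^C$.

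For Gaussian $Y$ we have $E(D^2)=N(N+1)/2$. Since $\det Y_0$ is affine in $Y\omega$, the function $E(D^2\mid H_2)$ is an even quartic with non-negative coefficients. It is therefore at most $N^2(1+H_2^2)^2$. Also $t\leqslant H_1\leqslant N^C$, $|\gamma|^2\leqslant Cp$ and $1/\cos\theta\leqslant1+H_2$. The exponential factor absorbs these powers of $H_2$ at the cost of a power of $N$.

Finally, given $g$ and $\omega$, the density of $r$ for Gaussian $z$ is proportional to $r^{N-1}\exp(-H_1r-r^2/2)$. The exponential is bounded below on $[0,1/(1+H_1)]$, so $E(r^{-2}\mid g,\omega)\leqslant C(1+H_1)^2$. This controls $1/\sin^2\theta=N/r^2$. $\square$

Thus an event that is negligible in the surrogate model, uniformly in $t$, has probability tending to 0 in the true model.

## 5. Soft thresholding of blocks

In this section $z$ and $\zeta$ are independent standard Gaussian vectors. We take $t\geqslant t_0$, a large constant, and put $h=t\sqrt\Lambda$. Define

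$$B(v)=t\|\eta+v\|-\langle g,\eta+v\rangle\geqslant0,\qquad W(v)=\langle\zeta,v\rangle-\sqrt N|v|.$$

The minimizer $v_{s,q}$ of $B(v)-s\langle\zeta,v\rangle+|v|^2/(2q)$ satisfies

$$\eta+v_{s,q}=q\,\pi(g+\eta/q+s\zeta).\tag{9}$$

We consider $s=0$ and the range

$$N^{-2/5}\leqslant s\leqslant\tau^{-8},\qquad \tfrac14\leqslant q\leqslant4.\tag{10}$$

### 5.1. Clusters

Call site $j$ *hot* if $|z_j|>t/4$, if $s|\zeta_j|>t/4$ or if $j\in\{1,p\}$. Link two successive hot sites when fewer than $k_0=\lfloor4\rho\rfloor+1$ sites lie between them. A *cluster* is the smallest interval containing a class of linked sites.

If $|w_j|\leqslant t/2$ outside the clusters, then $\pi(w)$ vanishes there and can be computed on each cluster separately, with zero boundary values. To see this, let $\tilde g$ be the residual of the vector so computed. Let $I$ meet $k\geqslant1$ clusters and contain $l$ other sites. Then $l\geqslant4\rho(k-1)$, so

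$$|\langle\tilde g,1_I\rangle|\leqslant t\{\|1_I\|-l+2\rho(k-1)\}+tl/2\leqslant t\|1_I\|.$$

The same bound is immediate if $I$ meets no cluster. This is dual feasibility, and complementary slackness holds cluster by cluster. The decomposition applies to $z$ and to the argument of $\pi$ in equation (9).

*Tame clusters.* An interval avoiding 1 and $p$ has $t\|1_I\|\geqslant h\sqrt{|I|}$, with equality if $|I|=m$ and a uniform relative gap otherwise. Two distinct vectors $\pm1_I/\sqrt m$ with $|I|=m$ have inner product at most $1-1/m$. Hence there is a small $c_0>0$ with the following property. If $|w|\leqslant(1+c_0)h$, at most one such signed interval has $\pm\langle w,1_I\rangle\geqslant(1-c_0)t\|1_I\|$, and its length is $m$. On that ball, $\pi$ soft-thresholds the single coordinate $\langle w,1_I\rangle/\sqrt m$ at $h$.

Call a cluster $J$ that avoids 1 and $p$ *tame* if $|z_J|\leqslant(1+c_0/5)h$ and $s|\zeta_J|\leqslant c_0h/5$, and *wild* otherwise. On a tame cluster the argument in equation (9) is within $4c_0h/5$ of $z_J$. So $\eta$ and $\eta+v_{s,q}$ either both vanish there or are multiples of one vector $\pm1_I/\sqrt m$. Their coefficients are

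$$\mu_+\quad\text{and}\quad(\mu_+-q\mu_-+qsY)_+,\qquad\text{where }\ \mu=\pm\frac{\langle z,1_I\rangle}{\sqrt m}-h,\quad Y=\pm\frac{\langle\zeta,1_I\rangle}{\sqrt m}.\tag{11}$$

For the other signed intervals of length $m$ in the cluster, both expressions are 0.

Conversely, take $I$ of length $m$ away from the ends. Given values with $|\mu|+s|Y|\leqslant ch$, it is itself a tame cluster with probability $1-O(e^{-ch^2})$. Larger values of $\mu$ or $Y$ contribute a fraction $O(e^{-ch^2})$ of each scalar expectation used below. So expected sums over tame clusters equal $2p$ times the scalar expectations from expression (11), with relative error $O(e^{-ch^2}+1/p)$.

*Wild clusters.* If $|J|=\ell$, the patterns of $\pi$ divide $\mathbb R^J$ into at most $C^\ell$ polyhedral cells, on each of which $\pi$ is affine. Take the hyperplanes that bound these cells. Add, for each cell, those on which the affine formula for a non-zero coordinate or jump vanishes. There are at most $C^\ell$ in all. Call $J$ *critical* if $z_J$ lies within $10\ell s(1+|\zeta_J|)$ of one of them.

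Each cell is the orthogonal product of a set of residuals $g$ and a cone of fits $\eta$. Replacing $\eta$ by $\eta/q$ therefore reduces the distance to its boundary by a factor of at most 4. So on a non-critical cluster $v_{s,q}=qsP_L\zeta$, where $P_L$ projects onto the span of the blocks of $\eta$. On such a cluster every non-zero coordinate or jump in the pattern of $\eta$ also exceeds $10s(1+|\zeta_J|)$ in size, since its gradient has length at least $\ell^{-1/2}$.

We claim that

$$E\sum_{J\text{ wild}}(|J|+|z_J|^2+|\zeta_J|^2)\leqslant Cp\exp\{-(1+c)h^2/2\},\tag{12}$$

and that restricting the sum to critical clusters multiplies the bound by $s$.

Indeed, a wild cluster of length $\ell$ has

$$|z_J|^2+|\zeta_J|^2\geqslant R_\ell^2=\max\{(1+c_0/5)^2h^2,\ \ell t^2/(16k_0)\}.$$

On this set the density of $(z_J,\zeta_J)$ is at most $\varepsilon^{-\ell}\exp\{-(1-\varepsilon)R_\ell^2/2\}$ times the Gaussian density with variance $1/\varepsilon$. Under the latter density the summand has mean at most $C^\ell$, or $C^\ell s$ if restricted to the critical slabs. Fix a small $\varepsilon$, take $t_0$ large, and sum over $\ell$ and the position of $J$.

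*Concentration.* Outside a negligible event, all clusters have length at most $\log^2N$ and all $|z_j|$ and $|\zeta_j|$ are at most $\log N$. Discard clusters that violate these bounds, and index the rest by their left ends. A sum over clusters then splits into $O(\log^2N)$ sums of independent terms.

Suppose that the terms are bounded by $b(\log N)^C$ and that the expected number of non-zero terms is $\nu$. By Bernstein's inequality, the sum lies within

$$b\sqrt{\nu+1}\,(\log N)^{C'}\tag{13}$$

of its mean, outside a negligible event. The two end clusters are absorbed in this error.

### 5.2. The fit and its perturbations

Write $\varphi$ and $\bar\Phi$ for the standard Gaussian density and upper tail. Call $t$ *admissible* if $|2p\bar\Phi(h)/N-1|\leqslant\tau^{-3}$. In that case $h\sim\tau$ and $2p\varphi(h)\sim N\tau$.

*Lemma 4.* The event $\Omega$ is uniformly negligible for inadmissible $t\geqslant t_0$. For admissible $t$, outside a negligible event, $\eta$ has $\{1+o(1)\}mN/2$ sites of each sign, $t\|\eta\|\sim N$ and

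$$\cot^2\theta=N/|\eta|^2-1=(h^2+3)/2+o(1).\tag{14}$$

*Proof.* If $t>\log N$ then $\eta=0$ outside a negligible event. Otherwise use Section 5.1 with $s=0$. Apart from the end clusters, the mean number of blocks is $2p\bar\Phi(h)\{1+O(e^{-ch^2}+1/p)\}$. Bound (13) then gives the first claim.

Likewise the number of sites of each sign, $t\|\eta\|$ and $|\eta|^2$ equal $mp\bar\Phi(h)$, $2phE(\mu_+)$ and $2pE(\mu_+^2)$, with relative error $o(\tau^{-2})$. The expansions $E(\mu_+)\sim\bar\Phi(h)/h$ and $\bar\Phi(h)/E(\mu_+^2)=(h^2+5)/2+o(1)$ finish the proof. $\square$

Given $v$, call a block of $\eta$ *kept* if it is a union of blocks of $\eta+v$ having its sign, and *lost* otherwise. Call an interval of length $m$ *gained* if $\eta$ vanishes on it and it is a union of blocks of $\eta+v$ of one sign. We say that $v$ is *$\varepsilon$-regular* if, for each sign,

(i) there are at least $(1-\varepsilon)n$ disjoint gained intervals, and

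(ii) there are at most $(1+\varepsilon)n$ lost blocks, of which at most $\varepsilon n$ have length different from $m$.

*Lemma 5.* Let $t$ be admissible and $\varepsilon>0$. There is a $\delta>0$ such that the following hold on $\Omega$, outside a negligible event, uniformly in the range (10).

(a) If $|v|=qs\sqrt N$, then $B(v)-sW(v)\geqslant\frac12(q^2-q)K_s+\frac18|v-v_{s,q}|^2-o(K_s)$.

(b) Some $\bar v\perp\eta$ has $|\bar v|\sim s\sqrt N$, $B(\bar v)\sim sW(\bar v)\sim K_s/2$, $\langle g,\bar v\rangle=o(\sqrt{NK_s})$ and $\max_j|\eta_j+\bar v_j|\leqslant\log^2N$.

(c) If $|q-1|\leqslant\delta$, $|s/\sigma-1|\leqslant\delta$ and $|v-v_{s,q}|^2\leqslant\delta K$, then $v$ is $\varepsilon$-regular.

*Proof.* By equation (9) and the Lipschitz property of $\pi$, it is enough to treat a polynomially fine grid of $(s,q)$. By a union bound we may fix $(s,q)$.

We compare $v_{s,q}$ with $qsP_L\zeta$. By expression (11), they differ on a tame cluster in two cases. A block *enters* if $-sY<\mu<0$. Its coefficient is then $v=q(sY+\mu)$, and it contributes $|\mu|v$ to $B$. A block *exits* if $0<\mu<-qsY$. Then $v=-\mu$, and it contributes nothing to $B$.

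Since $sh\to0$, dominated convergence lets us replace the intensity $2p\varphi(h+\mu)$ by $N\tau$. Integrate over $\mu$ and use $N\tau s^3E(Y_+^3)=3K_s$. The expected corrections to the linear approximation are asymptotically as follows.

| | $B(v)$ | $s\langle\zeta,v\rangle$ | $\lvert v\rvert^2$ |
|---|---|---|---|
| Entries | $qK_s/2$ | $3qK_s/2$ | $q^2K_s$ |
| Exits | $0$ | $-3q^2K_s/2$ | $-2q^3K_s$ |

On any cluster $J$, the vector $v_{s,q}$ has length at most $4s|\zeta_J|$. It contributes at most $4s^2|\zeta_J|^2$ to $B$, because the minimized objective is non-positive. So by inequality (12), critical wild clusters contribute $o(K_s)$ to each column.

Bound (13) applies with $b=s^2$ and $\nu=O(N\tau s)$, and gives errors $o(K_s)$. On $\Omega$ we also have $s^2|P_L\zeta|^2=Ns^2+O(s^2\sqrt N\log N)=Ns^2+o(K_s)$. Hence, up to $o(K_s)$,

$$\begin{gathered}B(v_{s,q})=\tfrac12qK_s,\qquad s\langle\zeta,v_{s,q}\rangle=qNs^2+\tfrac32(q-q^2)K_s,\\ |v_{s,q}|^2=q^2Ns^2+(q^2-2q^3)K_s.\end{gathered}\tag{15}$$

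The minimum defining $v_{s,q}$ is thus $-\frac12qNs^2+\frac12(q^2-q)K_s+o(K_s)$. Strong convexity gives part (a).

For part (b) take $v=v_{s,1}$. By equations (15), $B(v)\sim sW(v)\sim K_s/2$. The vector $v-sP_L\zeta$ has squared length $O(K_s)$. It is supported on clusters where $z$, and hence each of $g$ and $\eta$, has total squared length $O(N\tau^3s)$. The inner products of $sP_L\zeta$ with $g$ and $\eta$ are $O(s\tau\sqrt N\log N)$. Hence

$$|\langle g,v\rangle|+|\langle\eta,v\rangle|=o(\tau^{-2}\sqrt{NK_s}).$$

Put $\lambda=\langle\eta,v\rangle/|\eta|^2=o(\sqrt{K_s/N})$ and $\bar v=(v-\lambda\eta)/(1+\lambda)$. Subtracting $\lambda\eta$ changes $|v|^2$ and $s\langle\zeta,v\rangle$ by $o(K_s)$. Also $W$ is homogeneous, and $B(\bar v)=B(v)/(1+\lambda)$. Since $\pi$ does not increase the maximum norm, $\bar v$ has all the stated properties.

For part (c), at most $O(\delta^{1/2}n)$ sites have $|v_j-(v_{s,q})_j|>\delta^{1/4}s$. Set aside the blocks and entering intervals that contain or adjoin such a site. Set aside also the $o(n)$ blocks in end clusters and critical wild clusters. The remaining blocks in wild clusters are kept.

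A remaining entering interval is gained if its height in $\eta+v_{s,q}$ exceeds $3\delta^{1/4}s$. A remaining tame block is kept under the same condition. Now count, for each sign, the entering intervals above this height and the tame blocks not above it. By expressions (11) and (13), each count is

$$\tfrac12N\tau\sigma\{E(Y_+)+O(\delta^{1/4})\}=n\{1+O(\delta^{1/4})\}.$$

Taking $\delta$ small proves part (c). $\square$

By lemmas 2 and 3, in the true model $t$ is admissible and the conclusions of lemma 4 hold, with high probability.

## 6. Distance between the fits

The hinge dual forbids the negative part of $a$, so we first measure that part. Let $\zeta'$ be an independent standard Gaussian vector in $\mathbb R^N$.

*Lemma 6.* With high probability, $|a_-|^2\sim K$ and $E_{\zeta'}|(a+\sigma\zeta')_-|^2\sim K$. Moreover at most $N\tau^{-3}$ of the $a_i$ are below $\frac12$, and at least $N/10$ of the $U_i$ lie in each of $[1,2]$ and $[-2,-1]$.

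*Proof.* Condition on $\theta$ and represent $U$ as a standardized Gaussian sample. With high probability every $a_i$ lies between the values $\cos\theta+Z_i\sin\theta\pm N^{-1/3}$, where the $Z_i$ are independent $N(0,1)$. For either bound, the mean of $|a_-|^2$ is asymptotic to $2N\tan^5\theta\,\varphi(\cot\theta)$. By equation (14) and admissibility, this is asymptotic to

$$8(2\pi)^{-1/4}e^{-3/4}\tau^{-9/2}N(N/p)^{1/2}=K.$$

The relative variance is $O[1/\{N\bar\Phi(\cot\theta)\}]=O\{(p\tau/N^3)^{1/2}\}$, which tends to 0 by assumption (c).

Adding $\sigma\zeta'$ changes the mean by a factor $1+o(1)$, because $\sigma^2\tau^4\to0$. By Jensen's inequality it increases the conditional mean, so Markov's inequality applied to the increase gives the second claim. The counts follow from Markov's inequality and the law of large numbers. $\square$

Define

$$\begin{aligned}\mathcal X&=\{x\perp a,\mathbf 1:\ a+x\geqslant0,\ |x|\leqslant2\sigma\sqrt N\},\\ \mathcal V&=\{v\perp\eta:\ \max_j|\eta_j+v_j|\leqslant\log^2N,\ \|\eta+v\|\leqslant(1+1/\tau)\|\eta\|\},\end{aligned}$$

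and

$$P(v)=\max_{x\in\mathcal X}\{B(v)-\langle x,Mv\rangle\},\qquad Q(x)=\min_{v\in\mathcal V}\{B(v)-\langle x,Mv\rangle\}.$$

For $x\perp\mathbf 1$ write $x^\perp=P_a^\perp x$. Since $\theta\to0$, we have $|x^\perp|\sim|x|$.

*Lemma 7.* For every $\varepsilon>0$ there is a $\delta'>0$ such that the following hold with high probability.

(a) Let $v\perp\eta$ and $|v|\leqslant3\sigma\sqrt N$. Then $P(v)\geqslant-K/2-o(K)$. If $|v|=3\sigma\sqrt N$ then $P(v)>0$. If $v$ is not $\varepsilon$-regular then $P(v)\geqslant-K/2+\delta'K$.

(b) Let $s$ be $\sigma$ or $(\log N)^{-5}$. Let $x\perp\mathbf 1$ and $|x^\perp|=qs\sqrt N$. If $q\geqslant4$ then $Q(x)\leqslant-qK_s/3$. If $s=\sigma$, $q\leqslant4$ and $a+x\geqslant0$, then

$$Q(x)\leqslant-\tfrac12K\min(q+q^{-1}-1,\,2)+o(K).$$

*Proof.* We work in the surrogate model, on $\Omega$ and on the events of lemmas 4 and 6. By lemma 3 it is enough to show that failure is negligible there.

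We use Gordon's (1985) inequality in the form given by Thrampoulidis *et al.* (2015). Consider a min–max, in either order, of $\langle x,Gv\rangle+\psi(x,v)$ over compact sets, with $\psi$ continuous. The probability that it is below a given level is at most twice the probability that the same min–max, with $\langle x,Gv\rangle$ replaced by $|x|\langle\zeta,v\rangle-|v|\langle\zeta',x\rangle$, is at or below that level. We apply this conditionally on $(z,U)$.

For $x\perp\mathbf 1$ and $v\perp\eta$, equation (7) gives $\langle x,Mv\rangle=\lambda\langle g,v\rangle+\langle x^\perp,Gv\rangle/\sqrt N$, where

$$\lambda=\langle a,x\rangle/N=-\tan\theta\,\langle x^\perp,f\rangle/\sqrt N.$$

So it suffices to prove the bounds with $B(v)-\langle x,Mv\rangle$ replaced by

$$A(x,v)=B(v)-\lambda\langle g,v\rangle-\frac{|x^\perp|}{\sqrt N}W(v)-|v|\left(|x^\perp|-\frac{\langle\zeta',x^\perp\rangle}{\sqrt N}\right).\tag{16}$$

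For irregular $v$ we apply the inequality to the closure of their set. All estimates below hold outside a negligible event.

*Part (a).* We construct one $x\in\mathcal X$. Let $d=(a+\sigma\zeta')_-$, so that $a+\sigma\zeta'+d\geqslant0$. Lemma 6 and Gaussian concentration give $|d|^2\leqslant K+o(K)$.

The support of $d$ has size $O(N\tau^{-3})$, and $\langle d,a\rangle=-|d|^2-\sigma\langle d,\zeta'\rangle$. Hence the inner products of $\sigma\zeta'+d$ with $\mathbf 1$ and with $a$ are $o(\sqrt{NK}/\tau)$.

The two sets $\{i:\pm U_i\in[1,2],\ |\zeta_i'|\leqslant1\}$ each have at least $N/20$ members, and the averages of $a$ on them differ by at least $c/\tau$. Adding a constant of size $o(\sqrt{K/N})$ on each set therefore cancels both inner products and preserves non-negativity. This gives $x\in\mathcal X$ with $|x-\sigma\zeta'|^2\leqslant K+o(K)$. In particular $|x|=s\sqrt N$ with $s\sim\sigma$.

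Now $|x||\zeta'|-\langle\zeta',x\rangle\leqslant|x-\sigma\zeta'|^2/(2\sigma)$ and $|\zeta'|=\sqrt N+O(\log N)$. So for $|v|=qs\sqrt N$ with $q\leqslant4$,

$$A(x,v)\geqslant B(v)-sW(v)-qK/2-o(K).$$

If $q\geqslant\frac14$, lemma 5(a) gives

$$A(x,v)\geqslant-\tfrac12K+\tfrac12(q-1)^2K+\tfrac18|v-v_{s,q}|^2-o(K).$$

With lemma 5(c), this proves all three claims for such $q$.

If $q<\frac14$, the segment from $v$ to $\bar v$ reaches $q=\frac14$ within a fraction $\frac25+o(1)$ of its length. The convex function $B-sW$ is at least $-3K/32-o(K)$ there, and it is $o(K)$ at $\bar v$. So it is at least $-5K/32-o(K)$ at $v$. Thus $A(x,v)\geqslant-9K/32-o(K)$, which is enough.

*Part (b).* Let $q\leqslant4$ and take $v=\bar v$, which lies in $\mathcal V$. Rescaling $\zeta'$ to have length $\sqrt N$ changes expression (16) by $o(K_s)$. Put $R=|x^\perp-qs\zeta'|$. The last term of expression (16) is then $-\{1+o(1)\}R^2/(2q)$.

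Also $|\langle x^\perp,f\rangle|\leqslant R+o(\sqrt{K_s})$, so $\lambda\langle g,\bar v\rangle=o(R^2+K_s)$. Hence

$$A(x,\bar v)\leqslant\tfrac12(1-q)K_s-\{1-o(1)\}R^2/(2q)+o(K_s).$$

At $q=4$ this gives $Q(x)\leqslant-4K_s/3$. Since $Q$ is concave and $Q(0)=0$, the first claim follows.

If $s=\sigma$ and $a+x\geqslant0$, then $\langle x^\perp,a_-\rangle\geqslant(1+\lambda)|a_-|^2$, where $\lambda=o(1)$. Projecting onto $a_-$ gives $R^2\geqslant K-o(K)$, and the second claim follows. $\square$

Using strong convexity of the comparison problem to locate a solution follows Miolane and Montanari (2021). We can now place the hinge fit.

*Proposition 1.* Fix $\varepsilon>0$. With high probability, a positive multiple of $\beta'$ equals $\eta+v$ for an $\varepsilon$-regular $v$. Also

$$\|\beta\|/\|\beta'\|-1\sim K/(2N),\qquad|\alpha'-\alpha|\sim\sigma/t,$$

and the angle between $\alpha'-\alpha$ and $\alpha$ tends to $\pi/2$.

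*Proof.* Put $\varrho=\|\beta\|/\|\beta'\|\geqslant1$ and $\Delta=(\varrho-1)t\|\eta\|$. Consider the sublinear function

$$F(b)=t\|b\|-\min_{x\in\mathcal X}\langle a+x,Mb\rangle.$$

As $M\eta$ is parallel to $\mathbf 1$, we have $F(\eta+v)=P(v)$ and $F(\eta)=0$. Since $X\beta'\geqslant\mathbf 1$, we have $F(\beta')\leqslant-(\varrho-1)t\|\beta'\|$. So $F\leqslant0$ on the cone generated by $\eta$ and $\beta'$.

The vector $\beta'$ is not a non-positive multiple of $\eta$. So by lemma 7(a), a positive multiple of $\beta'$ is $\eta+v$ with $v\perp\eta$ and $|v|<3\sigma\sqrt N$.

Only $O(N)$ terms of the penalty are non-zero at $\eta$. Hence $\|\eta+v\|\geqslant\|\eta\|-C\sqrt N|v|=\{1-o(1)\}\|\eta\|$, and

$$P(v)\leqslant-\{1-o(1)\}\Delta.\tag{17}$$

Lemma 7(a) now gives $\Delta\leqslant K/2+o(K)$.

Next define $x$ by $a+x=\varrho t\sqrt N\alpha'$. Then $x\perp\mathbf 1$ and $a+x\geqslant0$. Dual feasibility gives, for every $\tilde v$,

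$$B(\tilde v)-\langle x,M\tilde v\rangle\geqslant-(\varrho-1)t\|\eta+\tilde v\|.\tag{18}$$

So $Q(x)\geqslant-(1+1/\tau)\Delta$. Lemma 7(b) forces $|x|\sim\sigma\sqrt N$ and $\Delta\sim K/2$. By inequality (17) and lemma 7(a), $v$ is $\varepsilon$-regular.

Finally $\varrho-1=o(\sigma)$, so $t\sqrt N(\alpha'-\alpha)=x+o(\sigma\sqrt N)$. The remaining claims follow because $x\perp\mathbf 1$ and $\theta\to0$. $\square$

## 7. Features selected by one fit only

Let $n_{uv}$ be the number of sites at which $\beta$ has sign $u$ and $\beta'$ has sign $v$.

*Theorem 1.* Under assumptions (a)–(c), with $n$ given by equation (1):

(i) each of $n_{+0}$, $n_{-0}$, $n_{0+}$ and $n_{0-}$ equals $\{1+o_P(1)\}mn$;

(ii) each of $n_{++}$ and $n_{--}$ equals $\{1+o_P(1)\}mN/2$;

(iii) $n_{+-}$ and $n_{-+}$ are $o_P(n)$.

*Proof.* Take $v$ from proposition 1, and choose $\lceil(1-\varepsilon)n\rceil$ disjoint gained intervals of each sign. Let $l\leqslant2(1+\varepsilon)n$ be the number of lost blocks.

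Each of the $N-l$ kept blocks contains a block of $\beta'$. So by lemma 1, at most $l$ blocks of $\beta'$ lie elsewhere. The chosen intervals contain at least $2(1-\varepsilon)n$ of these. It follows that each sign has $n\{1+O(\varepsilon)\}$ lost blocks, and that at most $4\varepsilon n$ blocks of $\beta'$ are unaccounted for.

By lemma 2, those blocks cover $O(\varepsilon n)+o_P(n)$ sites. So do the lost blocks whose length is not $m$. Away from these sites, $\beta'$ has the sign of $\beta$ on the kept blocks, has the designated sign on the chosen intervals, and vanishes everywhere else.

Letting $\varepsilon\downarrow0$ proves parts (i) and (iii). Part (ii) follows from lemma 4, since $n=o(N)$. $\square$

The proportion of selected features that the other fit discards is therefore asymptotic to $2n/N$, whatever the value of $\rho$. To illustrate how slowly this falls, the formula gives 0.22 at $p/N=26$ and 0.09 at $p/N=1000$.

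## 8. Features with opposite signs

Opposite signs are rare events at single sites, and proposition 1 does not detect them. We study them by leaving out columns, an idea that El Karoui *et al.* (2013) used for smooth losses.

### 8.1. Leaving out an interval

Let $S$ be an interval. A *competitor* of $\alpha$ is a vector $\tilde\alpha$ that satisfies the constraints (4) for all intervals disjoint from $S$ and has $\langle\mathbf 1,\tilde\alpha\rangle\geqslant\langle\mathbf 1,\alpha\rangle$. A competitor of $\alpha'$ is defined likewise and must also be non-negative.

*Lemma 8.* Fix $0<\delta<1$. There is a sequence $d_N=o(\sigma/\tau)+O\{(\log N)^{-5}\}$ with the following property. With high probability, for all $S$ with $|S|\leqslant N^{1-\delta}$, every competitor of either dual solution is within $d_N$ of that solution.

*Proof.* Put $\tilde\varrho=\|\beta\|/\langle\mathbf 1,\tilde\alpha\rangle$ and $a+x=\tilde\varrho t\sqrt N\tilde\alpha$. Then $x\perp\mathbf 1$. We have $\tilde\varrho\leqslant1$ for least squares and $\tilde\varrho\leqslant\varrho$ for the hinge loss.

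With high probability, all the column submatrices $M_S$ have operator norm at most 3. For $v\in\mathcal V$, split $\eta+v$ into its parts on and off $S$. The constraints apply to the part off $S$, whose penalty is at most $\|\eta+v\|+2\rho\log^2N$. On $S$ use $|M_S^{\mathrm T}(a+x)|\leqslant Ct\sqrt{|S|}+3|x|$. Inequality (18) becomes

$$B(v)-\langle x,Mv\rangle\geqslant-(\tilde\varrho-1)t\|\eta+v\|-N^{1-\delta/3}(1+|x|/\sqrt N).\tag{19}$$

For $s\geqslant s_0=(\log N)^{-5}$ the last term is $o(K_s)(1+q)$, in the notation of lemma 7(b).

Suppose first that the loss is least squares, or that $\sigma\leqslant s_0$. Lemma 7(b) with $s=s_0$ gives $|x|=O(s_0\sqrt N)$. Taking $v=0$ in inequality (19) gives $\tilde\varrho\geqslant1-O(N^{-\delta/3})$. Hence $|\tilde\alpha-\alpha|=O(s_0)$. In the hinge case this also applies to $\alpha'$ itself, which proves the claim.

In the remaining case, lemma 7(b) with $s=\sigma$ gives $|x|\sim\sigma\sqrt N$. As before, it follows that $|\tilde\alpha-\alpha|\sim\sigma/t$, uniformly over competitors. Both $\alpha'$ and $(\tilde\alpha+\alpha')/2$ are competitors too. The parallelogram law then gives $|\tilde\alpha-\alpha'|=o(\sigma/t)$. $\square$

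Let $\alpha_S$ and $\alpha'_S$ solve the two dual problems with only the intervals disjoint from $S$. They are competitors, and they do not depend on the columns in $S$. For $k\in S$ put $Z_k=\langle x_k,\alpha_S\rangle$ and $Z'_k=\langle x_k,\alpha'_S\rangle$.

*Lemma 9.* Let $2\leqslant|S|\leqslant N^{1-\delta}$. On the event of lemma 8, and outside an event of probability $O(|S|^{-10})$, the following holds at every $k\in S$ that is a zero of $\beta$ or belongs to a block contained in $S$:

$$\begin{aligned}\beta_k\geqslant0&\ \Longrightarrow\ \xi_k\leqslant Z_k+Cd_N\sqrt{\log|S|},\\ \beta_k\leqslant0&\ \Longrightarrow\ \xi_k\geqslant Z_k-Cd_N\sqrt{\log|S|}.\end{aligned}$$

The same holds for $\beta'$, $\xi'$ and $Z'$.

*Proof.* Let $k$ lie in a positive block $I\subset S$, and put $\bar x=X1_I/|I|$. Let $\hat\alpha_I$ be the dual solution of the problem restricted to vectors that are constant on $I$. It is a function of $\bar x$ and of the columns outside $I$. It equals $\alpha$ by lemma 1. Inequality (6) gives

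$$\xi_k-Z_k\leqslant\langle\bar x,\tilde\alpha_I-\alpha_S\rangle+\langle x_k-\bar x,\hat\alpha_I-\alpha_S\rangle.$$

For fixed $I$, $k$ and end signs, the first vector in each inner product is Gaussian, has covariance at most the identity, and is independent of the second. There are $O(|S|^3)$ such products. Outside the stated event, each is bounded by $6\sqrt{\log|S|}$ times the length of its second vector. For the true block and signs, those lengths are at most $2d_N$ by lemma 8.

Negative blocks are symmetric. If $\beta_k=0$, restrict instead to $\{b:b_k=0\}$. The dual solution of that problem is independent of $x_k$ and equals $\alpha$, which gives both inequalities. $\square$

### 8.2. The threshold

Put

$$p_*=18\sqrt{2\pi}\,e^{-3/2}\,\frac{(m+2\rho)^6}{m^3}\,\frac{N(\log N)^3}{(6\log\log N)^{17/2}}.$$

*Theorem 2.* Under assumptions (a)–(c), suppose that $p/p_*\to\kappa\in[0,\infty]$.

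(i) If $\kappa>1$, then $n_{+-}=n_{-+}=0$ with high probability.

(ii) If $\kappa<1$, then both are positive with high probability.

(iii) If $0<\kappa<1$, then each equals $N^{1-\kappa^{1/3}+o_P(1)}$.

*Proof.* Put $\Theta=2\tau^2/(\Lambda\sigma^2)$. By equation (3), $\Theta/\log N\to\kappa^{1/3}$ and $\tau^2=o(\Theta)$. By proposition 1, $|\alpha-\alpha'|^2\sim2/\Theta$. If $\kappa<\infty$, then $d_N=o(\Theta^{-1/2})$ and $p=N^{1+o(1)}$. By symmetry it is enough to treat $\mathcal T=\{k:\beta_k>0>\beta'_k\}$.

*Upper bound, for $\kappa>0$.* Sum $\xi_k-\xi'_k$ over $\mathcal T$, using equation (5). The site terms give $2|\mathcal T|$, and edges within $\mathcal T$ cancel.

Consider an edge from $\mathcal T$ to a site $j\notin\mathcal T$. Either $\beta_j\leqslant0$ or $\beta'_j\geqslant0$. So one fit contributes $\rho$ and the other contributes at least $-\rho$. The whole sum is therefore at least $2|\mathcal T|$. Each term is at most $2+4\rho$, so a proportion at least $\varepsilon/(\varepsilon+4\rho)$ of the sites in $\mathcal T$ have $\xi_k-\xi'_k\geqslant2-\varepsilon$.

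For each $k$, let $S$ consist of the sites within $\sqrt N$ of $k$. By lemmas 2 and 9 and a union bound, with high probability all the sites just counted have $Z_k-Z'_k\geqslant2-2\varepsilon$. Here we used $d_N\sqrt{\log N}\to0$.

Given the columns outside $S$, the variable $Z_k-Z_k'$ is Gaussian. On the events of proposition 1 and lemma 8, its standard deviation is at most $\{1+o(1)\}\sqrt{2/\Theta}+2d_N$. The expected number of such sites, on those events, is thus at most

$$p\exp[-\{(1-\varepsilon)^2-o(1)\}\min(\Theta,\log^2N)].$$

Markov's inequality proves part (i) and the upper bound in part (iii).

*Lower bound, for $\kappa<1$.* Fix one interval $S$. Take its length to be $\lfloor N^{1-\delta}\rfloor$ if $\kappa>0$, and $\lceil e^{2\Theta}\rceil$ if $\kappa=0$. In both cases $d_N\sqrt{\log|S|}\to0$. By lemma 2, with high probability every block that meets the middle third of $S$ lies in $S$.

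Divide that third into disjoint triples $(k-1,k,k+1)$. Call a triple *reversing* if

$$Z_{k-1}>2+2\rho,\qquad Z_k>1+\varepsilon,\qquad Z'_k<-1-\varepsilon,\qquad Z'_{k+1}<-2-2\rho.$$

For such a triple, lemma 9 and the bound $|\xi_{k-1}|\leqslant1+2\rho$ force $\beta_{k-1}>0$. If $\beta_k\leqslant0$, then $w_k=-1$ in equation (5), so $\xi_k\leqslant1$. This contradicts lemma 9. Hence $\beta_k>0$. In the same way $\beta'_{k+1}<0$, and then $\beta'_k<0$. So $k\in\mathcal T$.

Given the columns outside $S$, the triples are independent. By proposition 1 and lemma 8, $Z_k-Z'_k$ has variance asymptotic to $2/\Theta$. The variables $Z_k$, $Z_k'$ and $Z_k+Z'_k$ have variances of order $\tau^{-2}$, and the correlation between the sum and the difference tends to 0.

The two conditions at $k$ hold if $Z_k-Z'_k\in[2+4\varepsilon,2+6\varepsilon]$ and $|Z_k+Z'_k|\leqslant\varepsilon$. The conditions at $k\pm1$ have probability $\exp\{-O(\tau^2)\}$. So a triple is reversing with probability at least

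$$\exp\{-(1+3\varepsilon)^2\Theta-o(\Theta)\}.$$

For small $\varepsilon$ and $\delta$, the number of reversing triples is binomial with mean tending to infinity. This proves part (ii). Letting $\varepsilon$ and $\delta$ tend to 0 completes part (iii). $\square$

As an example take $\rho=1$. Then $m=2$ and $\Lambda=8$, so the threshold is 512 times that of the lasso. The proof shows why. A typical block pays for two jumps, and this sets the scale of the dual solution. A site between a positive and a negative neighbour pays no extra fusion penalty for changing sign, so only the lasso penalty holds it in place.

## 9. Discussion

Informally, the exponent $\frac16$ has two sources. The least squares dual violates the hinge constraint by a squared distance $K$, which is $N(N/p)^{1/2}$ up to logarithms. A saturated fit has exactly as many blocks as cases, so the quadratic terms in its response cancel and the cubic terms in equations (15) must absorb the violation. The fit therefore moves by the cube root of $K/N$. In our model the two fits have almost the same penalty, by proposition 1, while their lists of features differ by a far larger proportion.

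The theorems are asymptotic, and we have not bounded the rates of convergence. The factor $\log\log N$ in particular makes $p_*$ unsuitable as a numerical guide. The leukaemia data have correlated features and informative labels, and the two published fits used different bounds. Our results therefore do not predict the left half of Table 1. They show that, in the Gaussian model, many discarded features and empty corners can arise from the change of loss alone.

We have not treated informative labels, an intercept, positive regularization, growing $\rho$ or the excluded values of $\rho$. Lemma 3 uses little beyond the polyhedral form of the penalty, so the method may also apply to fusion over grids and other graphs.
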